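# Sharp limits of inference for value functions in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value function is obtained by maximizing an objective over a choice variable, separately at each state. We determine how much can be learned about it when the objective is observed in independent Gaussian noise of known variance.

Suppose there are $K$ choices, $N$ states and $M=KN$ unit-variance observations, with $\log K/\log M\to b\in(0,1)$. For $L_p$ alternatives with $p<\infty$, the critical radius for testing that the value function is nonpositive is $t^*(b)\sqrt{2\log M}$, where $t^*$ is determined by an obstacle problem in the complex plane. The same curve is the detection boundary for sparse violations of many independent Gaussian inequalities when the remaining ones may be slack. It equals the Ingster–Donoho–Jin boundary for $b\ge 2/3$ and has order $b^2$ for small $b$. The plug-in Kolmogorov–Smirnov and Cramér–von Mises tests both miss it when $b<3/4$. For the two-sided and the opposite one-sided hypotheses the critical radius is $\sqrt{2\log K}$, as it is with a single state.

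For periodic Hölder objectives in white noise, with known constant and known exponent at most one, we construct an honest band for the value function and an honest interval for its average. Both have asymptotically minimax width, constants included.

**Keywords:** value function, minimax testing, moment inequalities, detection boundary, obstacle problem, confidence band

**JEL codes:** C12, C14

## 1 Introduction

Profit functions, welfare under an optimal treatment rule and many bounds in partially identified models have the form $v(x)=\max_u f(u,x)$. Firpo, Galvao and Parker (2023) develop inference on the whole function $v$ from Kolmogorov–Smirnov (KS) and Cramér–von Mises (CvM) statistics. Their method builds on Fang and Santos (2019) and needs an estimator of $f$ that converges weakly in the supremum norm. This excludes kernel estimators, and they leave such irregular cases open. They also obtain uniform size control only for the hypothesis $v\le0$, whose direction agrees with that of the maximization.

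This paper finds the limits of inference in two basic irregular models: a growing grid of independent Gaussian estimates, and a Hölder objective observed in white noise. In these models the asymmetry between the two directions is a property of the problem, which no choice of test removes.

Our main result concerns the hypothesis $v\le 0$ on a grid of $M$ cells with about $M^b$ choices per state, $0<b<1$. Evidence against it can be pooled across states, but inferior choices can mask that evidence. We find the exact outcome of this conflict for $L_p$ alternatives with $p<\infty$. A violation of size $t\sqrt{2\log M}$ is detectable if $B(t)>b$ and undetectable if $B(t)<b$. Here $B$ is the largest subharmonic function that lies below an explicit obstacle and is nonpositive on the negative real axis.

This also settles a question about many inequalities. Ingster (1997) and Donoho and Jin (2004) found when $M^{1-b}$ positive means can be detected among $M$ independent Gaussian observations whose other means are zero. In inequality testing the other means are unknown and may be negative. We show that this costs nothing at first order when $b\ge2/3$, and that the boundary changes below a critical exponent in $(1/2,2/3]$.

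We know of no earlier determination of this boundary. Chernozhukov, Chetverikov and Kato (2019) prove minimax optimality of maximum tests when violations are measured in the supremum norm. The closest result is that of Carpentier, Delattre, Roquain and Verzelen (2021). They estimate the smallest of $M$ Gaussian means, and when $M^{1-b}$ means attain it their rate is $b^2\sqrt{\log M}$, up to constants.

For the hypotheses $v=0$ and $v\ge0$ the answer is different. As long as the number of choices exceeds every power of $\log M$, pooling across states gives no first-order gain against $L_p$ alternatives with $p<\infty$. The same is true for confidence intervals for the average of $v$.

We then turn to kernel estimators, for periodic Hölder objectives of known smoothness. With exponent $\beta\le1$ we obtain the exact minimax widths of an honest band for $v$ and of an honest interval for its average. For every $\beta>0$, testing a value function in $L_p$ is as hard, in rate, as estimating the whole objective in the supremum norm.

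Chernozhukov, Lee and Rosen (2013) and Lee, Song and Whang (2018) give valid kernel-based inference for intersection bounds and functional inequalities. Luedtke and van der Laan (2016) and Namkoong (2026) study optimal values at the root-$n$ rate, and Peccati and Turchi (2021) give Gaussian comparisons for min–max statistics. Our constants for smooth objectives follow the approach of Korostelev (1993) and Donoho (1994) for the supremum norm and of Lepski (1993) for a single maximum. The lower bound for bands is an exact-recovery argument of the kind in Butucea et al. (2018).

Several tools come from elsewhere. Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999), Juditsky and Nemirovski (2002) and Cai and Low (2011), and our use of Chebyshev polynomials is close to Wu and Yang (2019). Polyanskiy and Wu (2019) combine duality with complex analysis to find minimax rates. The approximation of subharmonic functions by Bergman kernels is due to Demailly (1992).

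Section 2 describes the models and Section 3 studies the obstacle problem. Section 4 treats the grid and Section 5 treats smooth objectives. Section 6 concludes. Proofs are in the Appendix.

### Notation

Let $[a]_+=\max\{a,0\}$ and $[a]_-=\max\{-a,0\}$. A complex number is written $\zeta=t+is$. The symbols $\phi$ and $\Phi$ denote the standard normal density and distribution function. The constants $c,C>0$ do not depend on $M$ or $n$ and may change between occurrences.

## 2 The model

For an objective $f$ on $U\times X$, let
$$v(x)=\max_{u\in U}f(u,x),\qquad \bar v=\int_X v .$$
Integrals and $L_p$ norms on $X$ refer to the uniform probability measure. We use two observation schemes.

**Grid model.** The sets $U$ and $X$ have $K$ and $N$ points, $M=KN$, and $f$ is unrestricted. We observe $Y_{ux}=f(u,x)+\xi_{ux}$, where the $\xi_{ux}$ are independent standard normal variables.

**Smooth model.** The sets $U$ and $X$ are flat unit tori of dimensions $d_U,d_X\ge1$, and $d=d_U+d_X$. With $z=(u,x)$, we observe
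$$dY(z)=f(z)\,dz+n^{-1/2}\,dW(z),\qquad f\in\mathcal F(\beta,L),$$
where $dW$ is white noise and $\beta,L$ are known. For $\beta\le1$ the class is defined by $|f(z)-f(z')|\le L|z-z'|^\beta$. For $\beta>1$ this condition is imposed on the partial derivatives of order $\lceil\beta\rceil-1$, with exponent $\beta-\lceil\beta\rceil+1$.

We consider three hypotheses, each with its own measure of violation.

| Hypothesis | Statement | Violation |
|---|---|---|
| $H^{\le}$ | $v\le0$ on $X$ | $\lVert [v]_+\rVert_p$ |
| $H^{\ge}$ | $v\ge0$ on $X$ | $\lVert [v]_-\rVert_p$ |
| $H^{=}$ | $v=0$ on $X$ | $\lVert v\rVert_p$ |

The *risk* of a test at radius $\rho$ is its largest type I error plus its largest type II error over objectives with violation at least $\rho$. Let $\mathcal R(\rho)$ be the infimum of the risk over all tests. A sequence $\rho^*$ is a *critical radius* if, for every $\epsilon\in(0,1)$,
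$$\mathcal R((1+\epsilon)\rho^*)\to0\qquad\text{and}\qquad \mathcal R((1-\epsilon)\rho^*)\to1 .$$
A band or interval is *honest* if its coverage is at least $1-\alpha$ for every $f$ in the model. We fix $\alpha\in(0,1/2)$.

**Example 1 (Many treatment arms).** Each of $K$ treatments is tried in each of $N$ groups, and $f(u,x)$ is the gain over a known benchmark, measured in standard errors. Then $H^\le$ says that no treatment helps any group, and $H^\ge$ says that every group has a treatment that meets the benchmark. The average $\bar v$ is the gain from the best assignment rule.

**Example 2 (Profit functions).** A firm chooses an input $u$ in market conditions $x$, and expected profit $f$ is estimated by nonparametric regression. The smooth model is the usual idealization of this problem. Periodicity removes boundary effects.

## 3 An obstacle problem

We begin with the deterministic part of the analysis. Define
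$$
w(t)=\begin{cases}1/2,&t\le0,\\ 1/2+t^2,&0\le t\le 1/2,\\ 1-(1-t)^2,&1/2\le t\le1,\\ 1,&t\ge1,\end{cases}
\qquad Q(t+is)=w(t)+s^2 .
$$
For $0<t<1$, the curve $b=w(t)$ is the Ingster–Donoho–Jin boundary for $M^{1-b}$ means of size $t\sqrt{2\log M}$.

**Definition 3.1.** A *competitor* is a subharmonic function $\varphi$ on $\mathbb C$ with $\varphi\le Q$ everywhere and $\varphi\le0$ on $(-\infty,0]$. Let $B$ be the pointwise supremum of all competitors.

The following informal account explains the definition. Consider a test that adds up a score over the $M$ observations. The expected score is an entire function $g$ of the rescaled mean, so $\log|g|/\log M$ is subharmonic. Control of the fluctuations of the sum restricts the growth of $g$ to $|g|\le M^{Q}$. To keep slack inequalities from distorting the sum, $g$ must also be bounded on the negative axis. The largest signal that a mean at $t$ can then contribute is $M^{B(t)}$.

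**Theorem 3.2.** *Let $R=6^{-1/2}$ and $c_0=\frac23\,6^{1/4}$.*

1. *$B$ is a competitor. It is continuous on $\mathbb R$, increases strictly from $0$ to $1$ on $[0,1]$, and equals $1$ on $[1,\infty)$.*
2. *The difference $w-B$ is nonincreasing on $[0,\infty)$ and vanishes on $[R,\infty)$.*
3. *For $0\le t\le R$, we have $c_0\sqrt t\le B(t)\le(4c_0/\pi)\sqrt t$.*

For $b\in(0,1)$, let $t^*(b)$ be the solution of $B(t)=b$. The theorem gives
$$
\begin{aligned}
0.56\,b^2\le t^*(b)&\le0.92\,b^2, && 0<b\le 2/3,\\
t^*(b)&=\sqrt{b-1/2}, && 2/3\le b\le3/4,\\
t^*(b)&=1-\sqrt{1-b}, && 3/4\le b<1 .
\end{aligned}
$$
Since $B(0)=0<w(0)$, there is also a number $b_*\in(1/2,2/3]$ such that $t^*(b)$ equals the classical threshold exactly when $b\ge b_*$.

## 4 Inference on a grid

### 4.1 Testing in the direction of the maximum

The hypothesis $H^\le$ consists of $M$ inequalities, so we first state a result that makes no reference to rows. We observe $Y\sim N(\theta,I_M)$ and test $\theta\le0$. Let $\Theta_M(b,t)$ be the set of vectors with at least $M^{1-b}$ coordinates greater than or equal to $t\sqrt{2\log M}$. The other coordinates are unrestricted.

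**Theorem 4.1.** *Let $M\to\infty$.*

1. *There is a single sequence of tests whose size over $\{\theta\le0\}$ tends to zero, and whose power tends to one uniformly over $\Theta_M(b,t)$ for every $b\in(0,1)$ and $t>0$ with $B(t)>b$.*
2. *If $b\in(0,1)$, $t>0$ and $B(t)<b$, then for every sequence of tests the size plus the largest type II error over $\Theta_M(b,t)$ is at least $1-o(1)$.*

**Corollary 4.2.** *In the grid model, let $1\le p<\infty$, $M\to\infty$ and $\log K/\log M\to b\in(0,1)$. The critical radius for $H^\le$ is $t^*(b)\sqrt{2\log M}$.*

Let $\hat v(x)=\max_uY_{ux}$. The one-sided KS and CvM statistics of Firpo, Galvao and Parker are $\|[\hat v]_+\|_\infty$ and $\|[\hat v]_+\|_p$.

**Proposition 4.3.** *Under the conditions of Corollary 4.2, restrict attention to tests that reject when a given statistic exceeds a nonrandom critical value. The critical radius becomes $(1-\sqrt{1-b})\sqrt{2\log M}$ for the KS statistic and $\sqrt b\,\sqrt{2\log M}$ for the CvM statistic.*

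Thus the KS statistic outperforms the CvM statistic even though violations are measured in $L_p$. By Theorem 3.2, $B(t)>2t-t^2$ for $0<t<1/2$, so the KS test is optimal exactly when $b\ge3/4$. As $b\to0$, the CvM, KS and optimal constants have orders $\sqrt b$, $b$ and $b^2$.

### 4.2 The other direction and the average value

**Theorem 4.4.** *In the grid model, let $1\le p<\infty$, $K\to\infty$ and $\log\log M=o(\log K)$.*

1. *The critical radius for both $H^=$ and $H^\ge$ is $\sqrt{2\log K}$.*
2. *There is an honest interval for $\bar v$ of nonrandom length $(1+o(1))\sqrt{2\log K}$. For every $\epsilon>0$, every honest interval satisfies*
$$\liminf\ \sup_f P_f\big\{\text{length}\ge(1-\epsilon)\sqrt{2\log K}\big\}\ge1-2\alpha .$$

The theorem covers $N=1$, and it also covers $N$ growing faster than every power of $K$. Pooling can reveal that good choices exist. It cannot reveal whether they are spread over all states or concentrated in a vanishing fraction of them.

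**Example 1 (continued).** Let $K=N$, and measure effects in units of $\sqrt{2\log M}$. To reject $H^\le$ reliably, the CvM test needs a violation of about $0.71$ and the KS test about $0.29$. The optimal threshold lies between $0.14$ and $0.23$. For $H^\ge$, the optimal threshold is about $0.71$.

## 5 Inference for smooth objectives

### 5.1 Confidence bands and the average value

Let $\beta\le1$, and define two kernels on $\mathbb R^d$ by
$$k_0(z)=[1-|z|^\beta]_+,\qquad k_1(z)=[1-|z|^\beta-|x|^\beta]_+,\qquad z=(u,x).$$
For $\lambda>0$ and a kernel $k$, set
$$
h=\left(\frac{2\lambda^2\log n}{(2\beta+d)\,nL^2\|k\|_2^2}\right)^{1/(2\beta+d)},\qquad \rho_n(\lambda,k)=Lh^\beta. \tag{1}
$$
We take $n$ large enough that $h<1/2$. The kernel estimator and its standard deviation are
$$\hat f(z)=\frac{\int k((z'-z)/h)\,dY(z')}{h^d\int k},\qquad \sigma=\frac{\|k\|_2}{\sqrt{nh^d}\int k}.$$

Use a regular grid with $m=\lceil h^{-1}\log n\rceil$ points per axis. At a grid point $x$, let $\hat v(x)$ be the maximum of $\hat f(u,x)$ over grid points $u$. At any other $x$, use the value at a nearest grid point. Put
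$$e=L(\sqrt d/m)^\beta,\qquad D_X=Lh^\beta\frac{\int k(z)|x|^\beta dz}{\int k},\qquad D=Lh^\beta\frac{\int k(z)|z|^\beta dz}{\int k}.$$

**Theorem 5.1.** *In the smooth model with $\beta\le1$, take $k=k_1$ and $\lambda=\sqrt d+\sqrt{d_X}$. The band*
$$\Big[\hat v(x)-D_X-e-\sigma\sqrt{2\log(2m^{d}/\alpha)},\ \ \hat v(x)+D+2e+\sigma\sqrt{2\log(2m^{d_X}/\alpha)}\Big]$$
*is honest for $v$, simultaneously in $x$, and has width $(1+o(1))\rho_n(\lambda,k_1)$. For every $\epsilon>0$, every honest band satisfies*
$$\liminf\ \sup_fP_f\{\text{maximal width}\ge(1-\epsilon)\rho_n(\lambda,k_1)\}\ge1-\alpha .$$

The band is asymmetric for two reasons. Smoothing over $u$ cannot bias a maximum upward. In addition, the upper limit has to control the noise at only one choice per state.

**Theorem 5.2.** *In the smooth model with $\beta\le1$, take $k=k_0$ and $\lambda=\sqrt{d_U}$. Let $\hat I$ be the average of $\hat v$ over the grid. The interval*
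$$\Big[\hat I-e-\sigma\big(\sqrt{2\log m^{d_U}}+3/\alpha\big),\ \ \hat I+D+2e+\sigma\sqrt{2\log(2/\alpha)}\Big]$$
*is honest for $\bar v$ and has length $(1+o(1))\rho_n(\lambda,k_0)$. For every $\epsilon>0$, every honest interval satisfies*
$$\liminf\ \sup_fP_f\{\text{length}\ge(1-\epsilon)\rho_n(\lambda,k_0)\}\ge1-2\alpha .$$

**Example 2 (continued).** Let $\beta=d_U=d_X=1$. Then $\|k_0\|_2^2=\pi/6$ and $\|k_1\|_2^2=2/9$. Both widths have order $(\log n/n)^{1/4}$. The best interval for average optimized profit is about $0.52$ times as wide as the best band for the entire profit function.

### 5.2 Tests

**Theorem 5.3.** *Consider the smooth model.*

1. *Let $\beta>0$, $1\le p\le\infty$ and $r_n=(\log n/n)^{\beta/(2\beta+d)}$. For each of $H^\le$, $H^\ge$ and $H^=$ there are constants $0<c<C$ such that $\mathcal R(cr_n)\to1$ and $\mathcal R(Cr_n)\to0$.*
2. *Let $\beta\le1$, $1\le p<\infty$ and $\rho^*=\rho_n\big(\sqrt d\,t^*(d_U/d),k_0\big)$. For $H^\le$ we have $\mathcal R((1+\epsilon)\rho^*)\to0$ for every $\epsilon>0$. If $d_U\ge2d_X$, then $\rho^*$ is the critical radius.*

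By comparison, the hypothesis $f=0$ can be tested in $L_2$ at the polynomially faster rate $n^{-2\beta/(4\beta+d)}$ (Ingster and Suslina, 2003).

## 6 Conclusion

On a large Gaussian grid, the $L_p$ testing problem for a value function depends sharply on its direction. In the direction of the maximum, the benefit of pooling is given exactly by a planar obstacle problem. In the other direction there is no first-order benefit. For periodic Hölder objectives with $\beta\le1$, explicit kernel procedures give bands and intervals of asymptotically minimax width.

Some questions remain open. We have no closed form for $t^*(b)$ below $b_*$, and exact testing constants in the smooth model are established only for $H^\le$ with $d_U\ge2d_X$. The optimal test of Theorem 4.1 is an asymptotic construction, and we make no claim about its performance in small samples.

## Appendix: Proofs

### Proof of Theorem 3.2

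Let $Q_1(\zeta)=1/2+[t]_+^2+s^2$. Then $Q\le Q_1$, with equality for $t\le1/2$. Define $B_1$ as in Definition 3.1 with $Q_1$ in place of $Q$.

*Step 1: a bound near the negative axis.* Suppose that $\varphi$ is subharmonic, that $\varphi\le2/3$ on the disc $|\zeta-t_1|\le R$, and that $\varphi\le0$ on $[t_1-R,t_1]$. The function $(4/\pi)\operatorname{Re}\arctan\sqrt{(\zeta-t_1)/R}$ is the harmonic measure of the circle in the slit disc. The maximum principle and the harmonic Schwarz lemma give
$$\varphi(\zeta)\le\frac23\cdot\frac4\pi\arctan\sqrt{|\zeta-t_1|/R}\le\frac{4c_0}{\pi}|\zeta-t_1|^{1/2},\qquad|\zeta-t_1|\le R. \tag{A.1}$$
Since $1/2+R^2=2/3$, this applies to every competitor for $B_1$ and every $t_1\le0$.

The upper semicontinuous regularization of $B_1$ is subharmonic by the Brelot–Cartan theorem (Ransford, 1995, Section 3.4). It is at most $Q_1$, and by (A.1) it is nonpositive on the negative axis. It is therefore a competitor for $B_1$, and so it equals $B_1$.

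*Step 2: comparison of $B$ and $B_1$.* The function
$$\varphi_0(\zeta)=s^2+1-(1-\min\{[t]_+,1\})^2$$
is a competitor for $B$, and it equals $Q$ for $t\ge1/2$. The function equal to $\varphi_0$ for $t\le1/2$ and to $Q_1$ for $t\ge1/2$ is continuously differentiable across $t=1/2$, and it is a competitor for $B_1$. Hence $B_1\ge\varphi_0$, and $B_1=Q_1$ for $t\ge1/2$.

Now take the function equal to $B_1$ for $t\le1/2$ and to $Q$ for $t\ge1/2$. It is upper semicontinuous, and it is subharmonic off the line $t=1/2$. It dominates $\varphi_0$ with equality on that line, so it satisfies the submean inequality there too. It is therefore a competitor for $B$. Since $B\le\min\{B_1,Q\}$, it equals $B$.

*Step 3: monotonicity.* For $a>0$, the function $Q_1(\zeta)-Q_1(\zeta-a)=[t]_+^2-[t-a]_+^2$ is convex and vanishes for $t\le0$. So $B_1(\zeta-a)+Q_1(\zeta)-Q_1(\zeta-a)$ is a competitor for $B_1$, which shows that $Q_1-B_1$ is nonincreasing in $t$. By Step 2, $Q-B=Q_1-B_1$. Hence $w-B$ is nonincreasing, and $B$ is strictly increasing on $[0,1]$.

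Upper semicontinuity and monotonicity give right continuity on $\mathbb R$. Left continuity holds because a segment is not thin at its endpoint (Ransford, 1995, Section 3.8), which means that $\limsup_{t'\uparrow t}B(t')=B(t)$.

*Step 4: an explicit competitor.* The function $c_0\operatorname{Re}\sqrt\zeta$ is subharmonic, vanishes on the negative axis and is nondecreasing in $t$. With $r=([t]_+^2+s^2)^{1/2}$,
$$c_0\operatorname{Re}\sqrt\zeta\le c_0\sqrt r\le 1/2+r^2=Q_1(\zeta).$$
The second inequality holds because the concave function $c_0\sqrt r$ is tangent to the convex function $1/2+r^2$ at $r=R$. Thus $B(t)\ge c_0\sqrt t$ on $[0,1/2]$, and $B(R)=w(R)$. Together with Step 3 and (A.1), this proves the theorem. ∎

### Proof of Theorem 4.1, part 1

Put $\Lambda=\log M$ and divide observations and means by $\sqrt{2\Lambda}$. An observation $y$ with mean $t$ then has density
$$\gamma_t(y)=\sqrt{\Lambda/\pi}\,M^{-(y-t)^2}.$$
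Fix $\epsilon\in(0,1)$. We construct tests with size tending to zero and power tending to one uniformly over the mean vectors that satisfy one of two conditions:

(a) some mean exceeds $3$;

(b) for some $t\in[0,3]$, at least $M^{1-B(t)+\epsilon}$ means lie in $[t,3]$.

A diagonal argument with $\epsilon\downarrow0$ then gives part 1. Rejecting when $\max_i y_i>2$ handles (a), with size at most $M^{-3}$. It remains to handle (b).

*Step 1: an entire function of size about $M^B$.* Choose $\kappa>0$ and $0<\delta\le\kappa/20$ with $\kappa+5\sqrt\delta\le\epsilon$, and put $\eta=\kappa/4$. Let $\tilde B$ be $1-\kappa$ times the convolution of $B$ with a smooth radial probability density supported in $|\zeta|\le\delta$. Then $\tilde B$ is smooth and subharmonic, and $\tilde B\ge(1-\kappa)B$. Since $w$ is 1-Lipschitz and $w\ge1/2$,
$$\sup_{|\zeta'-\zeta|\le\delta}\tilde B(\zeta')\le(1-\kappa)\{w(t)+(1+2\delta)s^2+5\delta\}\le w(t)-\eta+(1-2\eta)s^2 .$$
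If $\zeta$ is on the negative axis, (A.1) bounds the same supremum by $2\sqrt\delta$.

Consider the Hilbert space of entire functions $F$ with
$$\|F\|^2=\iint|F|^2e^{-\Lambda\tilde B-2s^2}\,dt\,ds<\infty .$$
Let $(F_j)$ be an orthonormal basis, and set $g(\zeta)=\sum_jF_j(\zeta)\overline{F_j(\bar\zeta)}$. This function is entire and is nonnegative on $\mathbb R$. Recall that
$$\sum_j|F_j(\zeta)|^2=\sup_{F\neq0}|F(\zeta)|^2/\|F\|^2 .$$
The submean inequality on discs of radius $\delta$ and the Cauchy–Schwarz inequality give, for large $M$,
$$|g(t+is)|\le CM^{w(t)-\eta+(1-\eta)s^2},\qquad g(t)\le CM^{2\sqrt\delta}\quad(t\le0). \tag{A.2}$$

For a lower bound we use Hörmander's theorem (Hörmander, 1990, Lemma 4.4.1). It states that if $\Psi$ is smooth on $\mathbb C$ with $\Delta\Psi\ge2$, and $G$ is smooth with compact support, then $\bar\partial\omega=G$ has a smooth solution with $\int|\omega|^2e^{-\Psi}\le C\int|G|^2e^{-\Psi}$. The constant $C$ is absolute.

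Fix $t_0\in[0,3]$. Let $\chi$ be a smooth cutoff equal to one on $|\zeta-t_0|\le1/(2\Lambda)$, supported in $|\zeta-t_0|\le1/\Lambda$, and with $|\nabla\chi|\le C\Lambda$. Apply the theorem with $\Psi=\Lambda\tilde B+s^2$ and $G=\bar\partial\chi/\sin(\zeta-t_0)$. Then $F=\chi-\omega\sin(\zeta-t_0)$ is entire and $F(t_0)=1$.

Since $|\sin(\zeta-t_0)|^2\le e^{s^2}$ and $\tilde B$ is Lipschitz on compact sets, we have $\|F\|^2\le C\Lambda^2M^{-\tilde B(t_0)}$. Hence
$$g(t)\ge c\Lambda^{-2}M^{B(t)-\kappa},\qquad0\le t\le3. \tag{A.3}$$

*Step 2: an unbiased estimator of $g$.* Define the real function
$$T(y)=\int g(y+is)\gamma_0(s)\,ds .$$
The expectation $E_tT$ is the average of $g$ under a rotation-invariant Gaussian law centred at $t$. By (A.2) this average converges absolutely, so the mean value property gives $E_tT=g(t)$.

The bound (A.2) also allows the contour to be moved to any vertical line:
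$$T(y)=\sqrt{\Lambda/\pi}\int g(t+is)\,e^{\Lambda(t+is-y)^2}ds,\qquad\text{so}\qquad|T(y)|\le CM^{w(t)+(t-y)^2-\eta}.$$
Take $t=y/2$ if $0\le y\le1$, and $t=y$ otherwise. With $H(y)=M^{\min\{[y]_+,1\}^2}$, we obtain $T^2\le CM^{1-2\eta}H$.

*Step 3: the test.* Let $S=T+M^{-\eta}H$. Since $H\le M$, we have $S^2\le CM^{1-2\eta}H$. Since $g\ge0$ on $\mathbb R$, we have $E_tS\ge M^{-\eta}E_tH$. So for every mean vector, the sum $\Sigma=\sum_iS(y_i)$ satisfies
$$\operatorname{Var}\Sigma\le CM\,E\Sigma .$$

For $t\le0$ we have $E_tH\le E_0H\le2+\sqrt\Lambda$. Under the null hypothesis, (A.2) therefore gives $E\Sigma\le CM^{1+2\sqrt\delta}$. Under (b), the bound (A.3) and the monotonicity of $B$ give, for large $M$,
$$E\Sigma\ge c\Lambda^{-2}M^{1+\epsilon-\kappa}\ge M^{1+4\sqrt\delta}.$$
Reject when $\Sigma>M^{1+3\sqrt\delta}$. By Chebyshev's inequality, both error probabilities tend to zero uniformly. ∎

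### Proof of Theorem 4.1, part 2

We keep the rescaled units. The smooth model will need priors with bounded support, so let $I$ be either $(-\infty,0]$ or $[-1,0]$. Write $d_I$ for the distance to $I$. Let $B_I$ be the supremum of the subharmonic functions that are nonpositive on $I$ and lie below $Q_I(\zeta)=w(d_I(t))+s^2$.

For the half-line, $B_I=B$. For $I=[-1,0]$, the bound (A.1) gives $B_I(t)\le(4c_0/\pi)\sqrt t$ on $[0,R]$.

**Lemma A.1.** *Let $0<t_0\le1$ and $B_I(t_0)<b'$. For large $M$ there are probability measures $\mu_0$ on $I$ and $\mu_1$ on $I\cup\{t_0\}$, with $\mu_1(\{t_0\})=M^{-b'}$, that have the following property. If $q_j=\int\gamma_t\,\mu_j(dt)$, then the total variation distance between $q_0^{\otimes M}$ and $q_1^{\otimes M}$ tends to zero.*

*Proof.* Put $\tau(y)=\big(1+\min\{d_I(y),1\}^2\big)/2$. We work in the real Hilbert space with norm
$$\|G\|_\tau^2=\int|G(y)|^2(1+y^2)M^{2\tau(y)}dy .$$
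Since $|y-t|\ge|d_I(y)-d_I(t)|$, a one-variable maximization gives $\tau(y)-(y-t)^2\le w(d_I(t))$. Also $e^{2\Lambda a}\le e^a$ for $a\le0$. It follows that, for complex $\zeta$,
$$\|\gamma_\zeta\|_\tau\le C\sqrt\Lambda\,(1+|t|)\,M^{Q_I(\zeta)}. \tag{A.4}$$

Let $T$ be a linear functional of norm at most one, and suppose that the entire function $g(\zeta)=T(\gamma_\zeta)$ satisfies $|g|\le1$ on $I$. We have $|\sin\zeta/\zeta|\le Ce^{s^2}/(1+|\zeta|)$. So by (A.4), for $C$ large enough, the function
$$\frac1{\Lambda+1}\log\frac{|g(\zeta)\sin\zeta/\zeta|}{C\sqrt\Lambda}$$
is subharmonic, at most $Q_I$, and nonpositive on $I$. By the definition of $B_I$, we get $|g(t_0)|<A$, where $A=C'\sqrt\Lambda\,M^{B_I(t_0)}$.

Let $\mathcal C$ be the sum of the unit ball and the absolutely convex hull of $\{\gamma_t:t\in I\}$. If $\gamma_{t_0}$ were outside $A\,\mathcal C$, the separation theorem would give a functional with $\|T\|+\sup_I|g|=1$ and $g(t_0)\ge A$. We have just excluded this. Hence
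$$\gamma_{t_0}=\int\gamma_t\,\nu(dt)+G,\qquad\|\nu\|_{TV}\le A,\qquad\|G\|_\tau\le A,$$
for some signed measure $\nu$ on $I$.

The number $a=1-\nu(I)=\int G$ satisfies $|a|\le\sqrt\pi\,AM^{-1/2}$. Replace $\nu$ by $\nu+a\delta_0$ and $G$ by $G-a\gamma_0$. Then $\nu(I)=1$, and by (A.4) both norms are at most $C\Lambda M^{B_I(t_0)}$. With $\varepsilon=M^{-b'}$, both $\varepsilon\|\nu\|_{TV}$ and $\varepsilon\|G\|_\tau$ tend to zero.

Let $\mu$ be the equal mixture of $\delta_0$, $\delta_{-1}$ and the law on $I$ with density proportional to $(1+t^2)^{-1}$. Define
$$\mu_0=\varepsilon\nu^++(1-\varepsilon\nu^+(I))\mu,\qquad\mu_1=\varepsilon(\delta_{t_0}+\nu^-)+(1-\varepsilon\nu^+(I))\mu .$$
Then $q_1-q_0=\varepsilon G$, and $q_0(y)\ge c(1+y^2)^{-1}M^{-d_I(y)^2}$. The lower bound comes from the continuous part of $\mu$ when $y\in I$, and from the nearest atom otherwise. Therefore
$$\int(\sqrt{q_1}-\sqrt{q_0})^2\le\int_{d_I\le1}\frac{\varepsilon^2G^2}{q_0}+\int_{d_I>1}\varepsilon|G|\le\frac{C(\varepsilon^2\|G\|_\tau^2+\varepsilon\|G\|_\tau)}{M}=o(1/M). \tag{A.5}$$
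Squared Hellinger distance is subadditive over products, which proves the lemma. ∎

To prove part 2, take $I=(-\infty,0]$, $t_0=t$ and $B(t)<b'<b$. Independent means drawn from $\mu_0$ satisfy the null hypothesis. Under $\mu_1$, the number of means equal to $t$ is binomial with expectation $M^{1-b'}$, so it exceeds $M^{1-b}$ with probability tending to one. ∎

### Proof of Corollary 4.2 and Proposition 4.3

We keep the rescaled units. Suppose that $\|[v]_+\|_p\ge t>t'>0$. Then either some entry of $f$ exceeds $3$, or at least $N(t^p-t'^p)/3^p$ rows contain an entry of at least $t'$. If $t'>t^*(b)$, then (a) or (b) above holds for small $\epsilon$ and large $M$. This proves the upper bound in the corollary.

If $t<t^*(b)$, apply Lemma A.1 with $B(t)<b'<b$. Under $\mu_1$, every row contains the value $t$ with probability at least $1-N\exp(-KM^{-b'})\to1$, and then $v\equiv t$. This proves the lower bound.

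For the proposition, both statistics are monotone in $f$, so $f=0$ is the least favourable null. There the KS and CvM statistics converge in probability to $1$ and $\sqrt b$.

If each row has one entry $t$ and all other entries equal $-3$, the statistics converge to $t+\sqrt{1-b}$ and $t$. This gives failure below the stated radii.

Conversely, let $\|[v]_+\|_p\ge t$. Evaluating each row at a maximizer of $f$ shows that the CvM statistic is at least $t-o_P(1)$. The count above shows that the KS statistic is at least $\min\{2,\,t'+\sqrt{1-b}\}-o_P(1)$ for every $t'\in(0,t)$. Both bounds are uniform in $f$. ∎

### Proof of Theorem 4.4

We return to unit noise variance.

**Lemma A.2.** *Let $K\to\infty$, $\log\log M=o(\log K)$ and $0<a\le(1-\epsilon)\sqrt{2\log K}$, with $\epsilon\in(0,1)$ fixed. There are priors $\Pi_0,\Pi_1$ on $\{0,a\}^{K\times N}$ under which the laws of the data have total variation distance tending to zero. Under $\Pi_1$, every row contains an entry $a$ with probability tending to one. Under $\Pi_0$, the expected fraction of such rows tends to zero.*

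*Proof.* For complex $\vartheta$, let $P_\vartheta$ be the $K$-fold product of the measure with density $\phi(y)+(\vartheta/K)\{\phi(y-a)-\phi(y)\}$. For $\vartheta\in[0,K]$, this is the law of a row whose means independently equal $a$ with probability $\vartheta/K$.

Let $Z=\phi(\xi-a)/\phi(\xi)$, with $\xi$ standard normal. Then $EZ=1$ and
$$E|Z-1|^{1+\epsilon}\le2e^{\epsilon(1+\epsilon)a^2/2}\le2K^{\epsilon(1-\epsilon)}.$$
Every complex $\zeta$ satisfies $|1+\zeta|\le1+\operatorname{Re}\zeta+2|\zeta|^{1+\epsilon}$. Hence, for $|\vartheta|\le r:=K^{\epsilon^2/2}$,
$$\|P_\vartheta\|_{TV}=\big(E|1+(\vartheta/K)(Z-1)|\big)^K\le\exp\big(4|\vartheta|^{1+\epsilon}K^{-\epsilon^2}\big)\le\exp(4).$$

The map $\vartheta\mapsto P_\vartheta$ is a polynomial. By Cauchy's estimate, its coefficient of order $j$ has norm at most $Cr^{-j}$. Put $l=\lceil2\log M\rceil$ and $J=r/3$. If two laws for $\vartheta$ on $[0,J]$ share their first $l$ moments, the two mixtures of $P_\vartheta$ are within $C3^{-l}\le CM^{-2}$ in total variation. For $N$ independent rows the distance is at most $C/M$.

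It remains to choose the two laws. The growth condition gives $l^3/J\to0$. Let $\vartheta_0,\dots,\vartheta_l$ be the extremal points of the Chebyshev polynomial of degree $l$ on $[l,J]$. Let $c_j$ be the Lagrange weights such that $P(0)=\sum_j c_jP(\vartheta_j)$ for every polynomial $P$ of degree at most $l$.

These weights sum to one and alternate in sign. Taking $P$ to be the Chebyshev polynomial gives
$$\sum_j|c_j|=\cosh\Big(l\operatorname{arcosh}\frac{J+l}{J-l}\Big)\le\cosh\Big(2l\sqrt{l/(J-l)}\Big)\to1 .$$
Thus $c^-=\sum_j[c_j]_-\to0$. The probability measures
$$\pi_1=\frac{\sum_j[c_j]_+\delta_{\vartheta_j}}{1+c^-},\qquad\pi_0=\frac{\delta_0+\sum_j[c_j]_-\delta_{\vartheta_j}}{1+c^-}$$
share their first $l$ moments.

Define $\Pi_1$ and $\Pi_0$ by drawing $\vartheta$ independently for each row from $\pi_1$ and $\pi_0$. Under $\pi_1$, a row has no entry $a$ with probability at most $\exp(-l)\le M^{-2}$. Under $\pi_0$, it has such an entry with probability at most $c^-$. ∎

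For the lower bounds in Theorem 4.4, subtract $a$ from every entry. Under $\Pi_1$, $v\equiv0$ with probability tending to one. Under $\Pi_0$, $v=-a$ on a fraction $1-o_P(1)$ of the states and $v=0$ on the rest. This proves the lower bounds for tests.

Under either prior, an honest interval must contain both $0$ and a point below $-(1-\epsilon)a$ with probability at least $1-2\alpha-o(1)$. This proves the lower bound for intervals, since $\epsilon$ is arbitrary.

For the upper bounds, put $A=\sqrt{2\log K}$ and let $u_x$ maximize $f(\cdot,x)$. Set $e_x=|\xi_{u_xx}|+[\max_u\xi_{ux}-A]_+$. Then
$$v(x)-e_x\le\hat v(x)\le v(x)+A+e_x .$$
The union bound gives $P(\max_u\xi_{ux}>A+y)\le \exp(-y^2/2)$ for $y\geq 0$. So every moment of $e_x$ is bounded uniformly in $K$ and $f$.

Reject $H^\ge$ when $\|[\hat v]_-\|_p>\epsilon A/2$. Reject $H^=$ when $\|\operatorname{dist}(\hat v,[0,A])\|_p>\epsilon A/2$. Each statistic is $O_P(1)$ under its null. Each is at least $\epsilon A-O_P(1)$ when the violation is at least $(1+\epsilon)A$.

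Finally, average the last display over $x$ and apply Markov's inequality. This gives an honest interval of length $A+O(1)$. ∎

### An embedding of the grid model

The remaining proofs use one construction. Fix an integer $\ell\ge1$, take a small radius $h'$, and put $m_0=\lfloor1/(2h')\rfloor$. Call the grid of spacing $1/m_0$ *coarse* and the grid of spacing $1/(\ell m_0)$ *fine*.

The fine grid of $X$ has $N=(\ell m_0)^{d_X}$ points and consists of $\ell^{d_X}$ translates of the coarse grid. Assign to these translates disjoint sets of $K=\lfloor m_0^{d_U}/\ell^{d_X}\rfloor$ coarse points of $U$. Pair each fine point $x_j$ with the $K$ points assigned to its translate. This gives centres $z_{ij}$ at mutual distance at least $2h'$. As $h'\to0$, we have $\log K/\log M\to d_U/d$.

Suppose $G$ is supported in the ball of radius $h'$, and $f=f_0+\sum\theta_{ij}G(\cdot-z_{ij})$ with $f_0$ known. The projections of the data on these bumps are sufficient, and they form a grid model with means $\theta_{ij}\sqrt n\|G\|_2$. If $h$ is given by (1), $h'=\varsigma h$ and $G=Lh'^\beta k(\cdot/h')$, then
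$$\sqrt n\,\|G\|_2=(\varsigma^{\beta+d/2}+o(1))\,\lambda\sqrt{2\log(1/h)}. \tag{A.6}$$

### Proof of Theorem 5.1

The function $v$ inherits the Hölder condition from $f$. Thus $E\hat f(u,x)\le v(x)+D_X$ for all $u$. If $u_x$ is a grid point nearest to a maximizer of $f(\cdot,x)$, then $E\hat f(u_x,x)\ge v(x)-e-D$.

Apply the Gaussian union bound from above at all $m^d$ grid points, and from below at the $m^{d_X}$ points $(u_x,x)$. Rounding $x$ costs at most $e$. This proves honesty.

On the support of $k=k_1$ we have $|z|^\beta+|x|^\beta=1-k$. Also $e=o(Lh^\beta)$ and $\log m\sim\log n/(2\beta+d)$. By (1), the width is
$$Lh^\beta\Big(\frac{\int k(1-k)}{\int k}+\frac{\int k^2}{\int k}+o(1)\Big)=(1+o(1))Lh^\beta. \tag{A.7}$$

For the lower bound, use the embedding with $\ell=1$ and $\varsigma<1$. Choose $\varsigma$ so close to one that $c_1=\varsigma^{\beta+d/2}$ satisfies $c_1^2>d_U/d$. Let $\rho'=Lh'^\beta$, and let $f_0(u,x)=L\operatorname{dist}(x,\text{coarse grid})^\beta$.

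Declare each row active with probability $1/2$, independently, and choose one centre uniformly in each active row. Let $f$ be the maximum of $f_0$ and the functions $\rho'-L|z-z_{ij}|^\beta$ at the chosen centres. Then $f\in\mathcal F(\beta,L)$, and $f-f_0$ is a sum of bumps $\rho'k_1((\cdot-z_{ij})/h')$. Moreover $v(x_j)=\rho'$ in active rows and $v(x_j)=0$ in the others. A band that covers $v$ and has width below $\rho'$ therefore identifies all the active rows.

By (A.6), the nonzero means in the grid model equal $a=(c_1+o(1))(\sqrt{2\log M}+\sqrt{2\log N})$. Put $y_0=c_1\sqrt{2\log M}$. Consider the $K$ disjoint events on which one specified entry of a row lies in $[y_0,y_0+1]$ and all the others lie below $y_0$. Restricting to these events shows that the Bayes error for one row is at least
$$\tfrac12\,\Phi(y_0)^{K-1}\int_{y_0}^{y_0+1}\min\{K\phi(y),\phi(y-a)\}\,dy .$$

Here $\Phi(y_0)^{K-1}\to1$, while $K\phi(y)=N^{-1}M^{1-c_1^2+o(1)}$ and $\phi(y-a)=N^{-c_1^2+o(1)}$. So $N$ times the Bayes error diverges. The rows are independent, and hence the probability of classifying all of them correctly tends to zero.

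On average over the prior, an honest band thus has width below $\rho'$ with probability at most $\alpha+o(1)$. Let $\varsigma\uparrow1$. ∎

### Proof of Theorem 5.2

For every $u$, the mean $E\hat f(u,x)$ is at most the convolution of $v$ with the $x$-marginal of the normalized kernel. That convolution has integral $\bar v$, and its grid average is within $e$ of $\bar v$.

The standardized maximum of the noise over $u$ exceeds $\sqrt{2\log m^{d_U}}$ by an amount whose positive part has mean at most $\sqrt{\pi/2}$. Average over $x$ and apply Markov's inequality. The lower limit then fails with probability at most $\alpha/2$.

For the upper limit, $\hat I$ is at least the grid average of $\hat f(u_x,x)$. This average is Gaussian, with mean at least $\bar v-2e-D$ and standard deviation at most $\sigma$. So the upper limit fails with probability at most $\alpha/2$. The length is given by (A.7) with $k=k_0$.

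For the lower bound, use the embedding with $\varsigma<1$, $f_0=0$, $G=\rho'k_0(\cdot/h')$ and $\theta_{ij}\in\{0,1\}$, where $\rho'=Lh'^\beta$. Every such $f$ is a maximum of Hölder functions and lies in $\mathcal F(\beta,L)$. By (A.6), Lemma A.2 applies.

Choose $\ell$ so large that $v\ge(1-\epsilon)\rho'$ everywhere whenever every row contains a bump. Under $\Pi_1$ this happens with probability tending to one. Each row affects $v$ only on a set of measure at most $C/N$, so $\bar v=o_P(\rho')$ under $\Pi_0$.

An honest interval therefore has length at least $(1-2\epsilon)\rho'$ with probability at least $1-2\alpha-o(1)$. Let $\varsigma\uparrow1$ and $\epsilon\downarrow0$. ∎

### Proof of Theorem 5.3

*Part 1.* There is an estimator with $\sup_fP_f(\|\hat f-f\|_\infty>Cr_n)\to0$ (Giné and Nickl, 2016, Chapter 5). Each measure of violation is 1-Lipschitz in $f$ for the supremum norm. This gives the upper bounds.

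For the lower bounds, fix a smooth function $\chi$ with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. Use the embedding with $f_0=0$, $h'=C(\log n/n)^{1/(2\beta+d)}$ and $G=\rho\chi(\cdot/h')$. Choose $\rho$ so that $\sqrt n\|G\|_2=\sqrt{2\log M}$.

Then $\rho\asymp r_n$. If $C$ is large, all coefficient arrays with $|\theta_{ij}|\le1$ give members of $\mathcal F(\beta,L)$. Choose $\ell$ so that every $x$ is within $h'/2$ of the fine grid.

Apply Lemma A.1 with $I=[-1,0]$, $0<b'<d_U/d$ and $t_0$ small. Under $\mu_0$ we have $v\equiv0$, because $f\le0$ and some $u$ lies outside the support of every bump. Under $\mu_1$ we have $v\ge t_0\rho$ everywhere with probability tending to one.

This proves the lower bounds for $H^\le$ and $H^=$. For $H^\ge$, subtract $t_0\rho$ from $f$ and exchange the roles of the priors.

*Part 2.* Let $b=d_U/d$, $\varsigma>1$, $\rho'=Lh'^\beta$ and $G=\rho'k_0(\cdot/h')$. Choose $\ell$ so that rounding to the fine grid of $U\times X$ changes $f$ by at most $\epsilon\rho'$. This grid consists of $\ell^d$ translates of the coarse grid.

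On each translate, the $M=m_0^d$ statistics $\sqrt n\int G(\cdot-z)\,dY/\|G\|_2$ are independent normal variables with unit variance. Their means are nonpositive under $H^\le$. Apply the test from the proof of Theorem 4.1 to each translate, and reject if any of these tests rejects.

If $f(z)\ge A\rho'$ with $A\ge1$, then $f\ge AG(\cdot-z)$ on the support of that bump. By (A.6), the mean at $z$ is then at least $At'\sqrt{2\log M}$ for large $n$, for some fixed $t'>t^*(b)$.

Suppose that $\|[v]_+\|_p\ge(1+2\epsilon)\rho'$. Either some mean exceeds $3\sqrt{2\log M}$, or $v\le C\rho'$. In the second case $v\ge(1+\epsilon)\rho'$ on a set of measure at least $c$, so one translate has at least $cM^{1-b}$ means of size at least $t'\sqrt{2\log M}$. The power tends to one in both cases. Letting $\varsigma\downarrow1$ and $\epsilon\downarrow0$ proves the upper bound.

If $d_U\ge2d_X$, then $b\ge2/3$ and $w(t^*(b))=b$. Use the embedding from the proof of Theorem 5.2, with the present $h$ and with $\varsigma<1$. The nonzero means equal $t\sqrt{2\log M}$, where $t$ converges to a limit below $t^*(b)$. Choose $b'$ with $\lim w(t)<b'<b$, and let the $\theta_{ij}$ be independent Bernoulli variables with parameter $M^{-b'}$.

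The estimates (A.4) and (A.5) also hold with $I=\{0\}$, $q_0=\gamma_0$ and $\gamma_t-\gamma_0$ in the role of $G$. They show that this prior cannot be distinguished from $f=0$, which is the lower bound of Ingster (1997). With probability tending to one every row contains a bump, and then $v\ge(1-\epsilon)\rho'$ everywhere. Let $\varsigma\uparrow1$ and $\epsilon\downarrow0$. ∎
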